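# Peeling in One Shot: Semidefinite Programming Beats Low-Degree Polynomials in Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether recovering small clusters in the planted partition model requires many rounds. Ailon, Chen and Xu reached clusters below the $\sqrt n$ barrier by *peeling*: find the large clusters, delete them, and repeat. We compare peeling with two standard one-shot methods, for arbitrary cluster sizes, and obtain opposite answers.

A single semidefinite program does the work of an *unlimited* number of rounds. Up to a constant factor in the size condition, it exactly recovers every cluster that peeling reaches, with no gap assumption and no knowledge of the sizes. Polynomials of degree $D$, for weak signals, do the work of at most $O(\log D+\log\log n)$ rounds.

It follows that semidefinite programming is strictly stronger than low-degree polynomials in the classical planted partition model. With cluster sizes in arithmetic progression, the program returns the entire partition. Yet no polynomial of degree $n^{c}$ is noticeably better than a constant at estimating whether two nodes from small clusters belong together.

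## 1 Introduction

In the planted partition model, $n$ nodes are divided into hidden clusters. Two nodes are joined with probability $p$ if they share a cluster, and with probability $q<p$ otherwise. Write $\delta=p-q$. In dense graphs, the usual spectral and convex methods need clusters of size at least of order $\sqrt n/\delta$.

Ailon, Chen and Xu [1] observed that this barrier moves. Once the large clusters are found and deleted, only $N<n$ nodes remain, and the barrier drops to $\sqrt N/\delta$. They interpreted this as an example in which a sequence of convex relaxations achieves what a single one cannot.

This leaves a basic question: **are the rounds necessary?** There are two standard formal notions of a one-shot method. One is a semidefinite relaxation. The other is a low-degree polynomial in the entries of the adjacency matrix. On noisy planted problems the two are widely expected to have the same power, and lower bounds against polynomials are routinely taken as evidence against all efficient algorithms [11, 23].

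We show that small clusters separate the two notions. Our contributions are as follows.

**(1)** We give one semidefinite program that matches unlimited peeling (Theorem 1). Its feasible set depends only on $n$, and its objective is affine in the adjacency matrix. Any number of unrecoverable clusters may be present.

**(2)** We prove, for every distribution of cluster sizes, that a cluster surviving about $\log_2(D^2\log_2 n)$ rounds of idealized peeling is invisible to polynomials of degree $D$ (Theorem 2). The degree must therefore be exponential in the number of rounds, up to the point where it reaches about $\delta^{-2}$.

**(3)** Up to constants, the program is never weaker than these polynomials (Corollary 3), and it can be far stronger (Theorem 4). For $\delta=n^{-1/4}$ it beats degree $n^{c}$. For fixed $p$ and $q$ it beats degree $c(\log n/\log\log n)^2$.

The idea behind (1) is to run the trace-penalized relaxation at all penalty levels at once. The copies compete for the nodes, and those aimed at larger clusters carry larger weights. A node of a large cluster then becomes too expensive for the other copies to use, which has the same effect as deleting it.

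The idea behind (2) is that a polynomial can discount a node of a large cluster only by spending degree on recognizing it. That recognition must in turn discount the still larger clusters, so the costs multiply.

### 1.1 Previous work

**Small clusters.** The analysis in [1] needs a gap in the cluster sizes. Mukherjee, Peng and Zhang [18] removed the gap for a spectral method. Zurek and Chen [24] removed it for a trace-penalized semidefinite program, recovering clusters of size $\gtrsim\sqrt{pn\log n}/\delta$. These works go below the barrier by recursion. The single program of Jalali, Han, Dumitriu and Fazel [13] reaches small clusters when they compensate by being denser.

Each block of our program is a strengthened version of the relaxations in [1, 7, 24], and our projection of the noise is standard in their analysis. Variables indexed by cluster size have appeared in approximation algorithms for correlation clustering [9].

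**Low-degree lower bounds.** This framework originates in [10, 11]. It was extended to estimation by Schramm and Wein [20], and to tests between two planted models in [19]. For block models, see [6, 8, 16, 21]. Those bounds concern signals too weak to reveal any cluster. Here the large clusters are recoverable, and the difficulty is to show that a polynomial cannot exploit this. We borrow from Sohn and Wein [21] the orthogonal expansion in the noise given the labels. The repeated relabeling of Appendix C is, to our knowledge, new.

**Limits of the low-degree heuristic.** Algebraic and lattice methods can beat polynomials [4, 5, 17, 22]. In particular, Mao [17] refutes the polynomial-time low-degree conjecture. Buhai, Hsieh, Jain and Kothari [5] also construct a matrix ensemble on which the top eigenvalue beats polynomials. Jia and Vijayaraghavan [14] give an example from subspace recovery.

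Closest in spirit to Theorem 2 are the results on broadcasting on trees [12, 15], where the required degree is exponential in the depth of the tree. We know of no earlier published separation of this kind in the planted partition model.

## 2 Notation and Setup

The node set $V=[n]$, with $n\ge2$, is partitioned into clusters $V_a$ of sizes $n_a$. The entry $K^*(u,v)$ is $1$ if $u$ and $v$ share a cluster, and $0$ otherwise. The adjacency matrix $A$ has independent entries above the diagonal, with mean $p$ inside clusters and mean $q$ across them. Put

$$\delta=p-q,\qquad \tau=\frac{p(1-q)}{\delta^2},\qquad N(x)=\sum_{a:\,n_a\le x}n_a .$$

Thus $N(x)$ nodes remain after all clusters larger than $x$ are deleted. Let $B(u,v)=(2A(u,v)-p-q)/\delta$ for $u\ne v$, and let $B(u,u)=1$.

For lower bounds the partition must be random. Let $\pi$ be a distribution on a finite set of labels. Under the law $\mathbb P_{ab}$, node $1$ has label $a$, node $2$ has label $b$, and the other nodes receive independent labels from $\pi$. Clusters are the label classes. For $0<q<p<1$ put

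$$\nu=\min\{p(1-p),\,q(1-q)\},\qquad \lambda=\frac{\delta}{\sqrt\nu},\qquad \bar N(x)=\sum_{c:\,n\pi_c\le x}n\pi_c .$$

We always have $\lambda\ge2\delta$. If $p,q\in[\frac14,\frac34]$, then $\lambda\le3\delta$.

A method that recovers cluster $a$ can tell whether node $2$ lies in it together with node $1$. For $a\ne b$, we measure the ability of polynomials to do so by

$$\operatorname{Adv}_D(a,b)=\sup_{1\le \deg f\le D}\frac{|\mathbb E_{aa}f(A)-\mathbb E_{ab}f(A)|}{\sqrt{\operatorname{Var}_{ab}f(A)}} ,$$

where $f$ is multilinear without loss of generality. In the terminology of [23], a bounded advantage rules out strong separation, and a vanishing advantage rules out weak separation.

The advantage also controls estimation. Draw the graph from $\mathbb P_{aa}$ or $\mathbb P_{ab}$ with equal probability. If $f$ has degree at most $D$ and $\operatorname{Var}_{ab}f=w^2$, then

$$\mathbb E\big(f(A)-K^*(1,2)\big)^2\ \ge\ \tfrac14(1-w\operatorname{Adv}_D)_+^2+\tfrac12w^2\ \ge\ \tfrac14-\tfrac18\operatorname{Adv}_D^2 . \tag{1}$$

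The constant estimator $\frac12$ has error $\frac14$.

## 3 Results

A *scale* is a power of two in $[1,n]$. The following program has one symmetric matrix variable $X_s$ for each scale $s$, and a parameter $\gamma\ge2$.

$$
\begin{aligned}
(\mathrm{SDP}_\gamma)\qquad \max\quad&\sum_s s^{\gamma}\big(\langle B,X_s\rangle-s\operatorname{tr}X_s\big)\\
\text{s.t.}\quad&X_s\succeq0,\qquad 0\le X_s(u,v)\le X_s(u,u)&&\forall s,u,v,\\
&\textstyle\sum_vX_s(u,v)\le4s\,X_s(u,u)&&\forall s,u,\\
&\textstyle\sum_sX_s(u,u)\le1&&\forall u .
\end{aligned}
$$

Its output is $\hat K=\sum_sX_s$.

**Theorem 1.** *There is an absolute constant $C\ge1$ such that the following holds for all $0\le q<p\le1$ and every partition. Let $\ell\ge C\tau\log n$ satisfy*

$$x^2\ge C\tau N(x)\qquad\text{for all }x\ge\ell. \tag{2}$$

*Assume either (a) $2^\gamma\ge80/\delta$, or (b) $\gamma\ge2$ and every cluster has size at least $\ell$. Then with probability at least $1-n^{-2}$, every optimal solution satisfies*

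$$\hat K(u,v)=K^*(u,v)\qquad\text{for all $v$, whenever $u$ is in a cluster of size at least }\ell .$$

*On the same event, every feasible solution with value within $\eta$ of the optimum has error at most $5n\eta$ on these entries.*

(Note: the feasible set is bounded and has the interior point $X_s=(I+J/n)/(4n)$, where $J$ is the all-ones matrix. By the last sentence of the theorem, the ellipsoid method followed by entrywise rounding recovers these clusters in polynomial time.)

Condition (2) is the peeling condition. If the remaining clusters have size at most $z$, one more round removes those larger than a constant multiple of $\sqrt{\tau N(z)}$. Condition (2) says that this recursion does not stall above $\ell$. It holds, for example, whenever $\ell^2\ge C\tau n$.

Partial observation at rate $\rho$ is covered as in [1]: record unobserved pairs as non-edges, and replace $(p,q)$ by $(\rho p,\rho q)$.

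In case (a) the weights are of size $n^{O(\log(2/\delta))}$, which is polynomial for fixed $p,q$. Our separation uses only $\gamma=2$.

The next theorem shows that polynomials follow the same recursion for only logarithmically many steps.

**Theorem 2.** *Let $0<q<p<1$, $\delta\ge n^{-1/2}$ and $D\ge1$, and let $\pi$ be arbitrary. Put $\Theta=600\,e^{13\lambda\sqrt D}$ and define*

$$z_0=n,\qquad z_{j+1}=\frac{\sqrt{\bar N(z_j)}}{\Theta\lambda}.$$

*Let $R$ be an integer with $2^R>D^2\log_2n$. If $a\ne b$ and $y=\max\{1,n\pi_a,n\pi_b\}$ is at most $z_R/2$, then*

$$\operatorname{Adv}_D(a,b)\le\lambda+\frac{2y}{z_R}.$$

*The term $\lambda$ may be dropped for polynomials that do not use the entry $A(1,2)$.*

(Note: for $D=O(\lambda^{-2})$ the factor $\Theta$ is bounded. Then $z_j$ is the barrier after $j$ rounds of peeling, run with a generous constant.)

### 3.1 Comparing the two methods

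In this subsection $\frac14\le q<p\le\frac34$. For a label $a$, define its bottleneck

$$\Lambda_a=\min_{x\ge n\pi_a}\frac{\delta^2x^2}{\bar N(x)} .$$

**Corollary 3.** *There is an absolute constant $C'$ such that the following hold whenever $\delta^2n\pi_a\ge C'\log n$.*

1. *If $\Lambda_a\ge C'$ and $2^\gamma\ge80/\delta$, then $(\mathrm{SDP}_\gamma)$ recovers cluster $a$ exactly with probability $1-O(n^{-2})$, whatever the labels of nodes $1$ and $2$.*
2. *If $\Lambda_a\le1/C'$, then $\operatorname{Adv}_D(a,b)\le3\delta+C'\sqrt{\Lambda_a}$ for all $D\le\delta^{-2}$ and all $b\ne a$ with $\pi_b\le\pi_a$.*

So, up to constants, the program succeeds wherever these polynomials do. Our main result is that the converse fails.

The *arithmetic model* is defined as follows. With $C$ from Theorem 1, let $k=\lfloor\delta\sqrt{n/(8C)}\rfloor$. The labels are the integers $j$ with $\sqrt k\le j\le k$, and $\pi_j$ is proportional to $j$.

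**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold in the arithmetic model, for all sufficiently large $n$ and all $\delta\ge n^{-1/4}$.*

1. *Whatever the labels of nodes $1$ and $2$, with probability $1-O(n^{-2})$ every optimal solution of $(\mathrm{SDP}_2)$ has $\hat K=K^*$.*
2. *For all distinct labels $a,b\le k^{2/3}$,*
$$\operatorname{Adv}_D(a,b)\le3\delta+n^{-1/25}\qquad\text{whenever}\qquad(1+\delta\sqrt D)\log(D\log n)\le c\log n .$$

For $\delta=n^{-1/4}$, the advantage is polynomially small up to degree $n^{c'}$, for a constant $c'>0$. By (1), these polynomials are asymptotically no better than a constant. Such a bound is usually read as evidence that time $\exp(n^{\Omega(1)})$ is required [23, Hypothesis 3.2]. Here one semidefinite program solves the problem.

For fixed $p,q$, the advantage stays bounded up to degree $c'(\log n/\log\log n)^2$. It vanishes if the single entry $A(1,2)$ is withheld.

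All proofs are in the appendices.

## 4 Discussion

The distinction drawn in [1] between one-shot and iterative methods is real for polynomials, but it disappears for semidefinite programs. In particular, a low-degree recovery bound need not imply hardness, even in the planted partition model.

Three limits of the result should be stated.

- Theorem 2 concerns the standard mean and variance criterion. It does not exclude polynomials followed by an arbitrary threshold.
- Both hypotheses in our test are planted. There is therefore no conflict with [11], which treats tests against a product distribution.
- The constants are large, and we have not tested the program numerically.

Two questions remain. Can $R$ rounds always be simulated in degree $(\log n)^{O(R)}$? This would make Theorem 2 nearly tight. Also, our objective weights clusters by their scale. Can a tractable relaxation of the *unweighted* likelihood match peeling when $\delta\to0$?

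## A Notation and Conventions

We write $\|M\|$ for the spectral norm, $M[S]$ for the principal submatrix on $S$, and $\mathbf 1_a$ for the indicator vector of $V_a$. A graph $\alpha$ is identified with its edge set. The symbol $\partial^\alpha$ denotes differentiation in the variables indexed by $\alpha$. For a node $v$ and a node set $S$, let $vS=\{\{v,u\}:u\in S\}$. Other notation is local to each appendix.

## B Proof of Theorem 1

### B.1 The good event

Let $W=B-\mathbb EB$. The matrix $\mathbb EB$ equals $+1$ inside clusters and $-1$ across them. The entries of $B$ and $W$ are at most $2/\delta$ in absolute value, and those of $W$ have variance at most $4\tau$. Also $\tau\ge1/\delta$, because $p(1-q)\ge p-q$.

We may assume $\ell\le n$. Let $s_0$ be the scale with $2s_0<\ell\le4s_0$. Let $S_s$ be the union of the clusters of size at most $4s$. By (2), $|S_s|\le16s^2/(C\tau)$ for $s\ge s_0$.

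Put $\epsilon=0.01$. If $C$ is large enough, Lemmas 7 and 8 and a union bound give the following with probability at least $1-n^{-2}$.

- **(E1)** $\|W[S_s]\|\le\epsilon s$ for every scale $s\ge s_0$.
- **(E2)** $|\sum_{v\in V_a}W(u,v)|\le\epsilon n_a$ for every node $u$ and every cluster with $n_a\ge s_0/2$.

In case (b), $S_s$ is empty for $s<s_0$, so (E1) holds at every scale. The rest of the proof is deterministic.

### B.2 One scale

At scale $s$, call a cluster *undersized* if $n_a<s/2$, *fitting* if $s/2\le n_a\le4s$, and *oversized* if $n_a>4s$. If $n_a\ge3$, let $h_a$ be the scale with $2h_a<n_a\le4h_a$. Such a cluster is oversized exactly when $h_a\ge2s$.

Put $f_s(X)=\langle B,X\rangle-s\operatorname{tr}X$ and $\beta_a=\mathbf 1_a^\top B\mathbf 1_a/n_a$. For a block $X=X_s$ of a feasible solution, define

$$T_a=\operatorname{tr}X[V_a],\qquad \Delta_a=T_a-\frac{\mathbf 1_a^\top X\mathbf 1_a}{n_a},\qquad \theta=\sum_{\rm fit}\Delta_a+\sum_{\rm under}T_a .$$

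Let $\omega$ be the sum of the entries of $X$ between different clusters. The quantities $T_a,\Delta_a,\theta,\omega$ are nonnegative.

We have $n_a\Delta_a=\sum_{u,v\in V_a}(X(u,u)-X(u,v))$, and every term of this sum is nonnegative. Moreover,

$$|X(u,u)-X(v,v)|\le\big(X(u,u)-X(u,v)\big)+\big(X(v,v)-X(u,v)\big).$$

Averaging over $v$ gives the first bound below, and the triangle inequality then gives the second:

$$\sum_{u\in V_a}\Big|X(u,u)-\frac{T_a}{n_a}\Big|\le2\Delta_a,\qquad \sum_{u,v\in V_a}\Big|X(u,v)-\frac{T_a}{n_a}\Big|\le3n_a\Delta_a . \tag{3}$$

**Lemma 5.** *If $s\ge s_0$, or if case (b) holds, then*

$$f_s(X)\le\sum_{\rm fit}(\beta_a-s)T_a+0.4\sum_{\rm over}\frac{h_a^3}{s^2}T_a-0.4\,s\theta-0.9\,\omega .$$

*Proof.* Let $\Pi=\sum_{\rm fit}\mathbf 1_a\mathbf 1_a^\top/n_a$ and $E=\Pi W+W\Pi-\Pi W\Pi$. Let $X'=(I-\Pi)X(I-\Pi)$. Then

$$\langle B,X\rangle=\langle\mathbb EB+E,X\rangle+\langle W,X'\rangle .$$

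By (E2), all entries of $E$ are at most $3\epsilon$ in absolute value. We split the first term into three parts.

- Entries between different clusters contribute at most $-(1-3\epsilon)\omega$.
- On the diagonal block of a non-fitting cluster, $E$ vanishes. By the constraints, this block contributes at most $\min\{n_a,4s\}\,T_a$.
- On the diagonal block of a fitting cluster, the entries of $\mathbb EB+E$ sum to $n_a\beta_a$, because $(I-\Pi)\mathbf 1_a=0$. Write each entry of $X[V_a]$ as $T_a/n_a$ plus a deviation. The deviations sum to $-n_a\Delta_a$. By (3), the block contributes at most
$$\beta_aT_a-(1-9\epsilon)n_a\Delta_a\le\beta_aT_a-0.45\,s\Delta_a .$$

For the second term, let $G_0=S_s$. For $i\ge1$, let $G_i$ be the union of the clusters with $h_a=2^is$. Put $\theta_i=\operatorname{tr}X'[G_i]$. Then $\theta_0=\theta$, and for $i\ge1$ the number $\theta_i$ is the sum of $T_a$ over the clusters in $G_i$.

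Since $X'\succeq0$, its $G_i\times G_j$ block has trace norm at most $\sqrt{\theta_i\theta_j}$. By (E1), the same block of $W$ has spectral norm at most $\epsilon s2^{\max(i,j)}\le\epsilon s2^{i+j}$. Cauchy–Schwarz gives

$$\langle W,X'\rangle\le\epsilon s\Big(\sum_i2^i\sqrt{\theta_i}\Big)^2\le2\epsilon s\sum_i8^i\theta_i=0.02\,s\theta+0.02\sum_{\rm over}\frac{h_a^3}{s^2}T_a .$$

Add these bounds and subtract $s\sum_aT_a$. For a fitting cluster, the coefficient of $\Delta_a$ is at most $-0.43s$. For an undersized cluster, the coefficient of $T_a$ is at most $-0.48s$. For an oversized cluster it is at most $3s+0.02h_a^3/s^2$, which is at most $0.4h_a^3/s^2$ because $h_a\ge2s$. ∎

### B.3 Constructing a better solution

Fix a feasible solution $(X_s)$. We now write $T_{a,s},\Delta_{a,s},\theta_s,\omega_s$ for the quantities $T_a,\Delta_a,\theta,\omega$ of $X_s$.

Call a cluster *large* if $n_a>2s_0$. This includes every cluster of size at least $\ell$, and every cluster that is oversized at some $s\ge s_0$. A large cluster has $h_a\ge s_0$. It fits at scale $h_a$ and at no smaller scale. For large $a$ define

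$$v_a=\max_{s:\ a\text{ fits}}s^\gamma(\beta_a-s),\qquad g_a=n_a-\sum_{s:\ a\text{ fits}}T_{a,s}.$$

Taking $s=h_a$ and using (E2) gives $v_a\ge0.98h_a^{\gamma+1}$. The last constraint of the program gives

$$\sum_{s:\ a\text{ does not fit}}T_{a,s}\le g_a . \tag{4}$$

We build a new solution $(\tilde X_s)$ in three steps.

1. For each large cluster, place $\mathbf 1_a\mathbf 1_a^\top$ at one scale attaining $v_a$.
2. For each other cluster, place $(T_{a,s}/n_a)\mathbf 1_a\mathbf 1_a^\top$ at every scale $s\ge s_0$ where it fits. This completes the definition for $s\ge s_0$. The number $d_u=\sum_{s\ge s_0}\tilde X_s(u,u)$ is at most $1$.
3. Let $c_u=\sum_{s<s_0}X_s(u,u)$. Let $\zeta_u$ be the largest number in $[0,1]$ with $\zeta_uc_u+d_u\le1$. For $s<s_0$ put
$$\tilde X_s(u,u)=\zeta_uX_s(u,u),\qquad \tilde X_s(u,v)=\zeta_u\zeta_vX_s(u,v)\quad(u\ne v).$$

In step 3, $\tilde X_s$ is $\operatorname{diag}(\zeta)X_s\operatorname{diag}(\zeta)$ plus a nonnegative diagonal matrix, so it is positive semidefinite. The entry and row-sum constraints hold because $\tilde X_s(u,v)\le\zeta_uX_s(u,v)$. Hence $(\tilde X_s)$ is feasible.

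We claim that little is lost at the low scales:

$$\sum_{s<s_0}s^\gamma\big(f_s(X_s)-f_s(\tilde X_s)\big)\le0.4\sum_{a\text{ large}}h_a^{\gamma+1}\sum_{s<s_0}T_{a,s}+0.2\,s_0^{\gamma+1}\sum_{s\ge s_0}\theta_s . \tag{5}$$

*Case (b).* For $s<s_0$, all clusters are oversized and $\tilde X_s=0$. So (5) follows from Lemma 5 and the inequality $s^{\gamma-2}h_a^3\le h_a^{\gamma+1}$.

*Case (a).* For $s<s_0$ we have $0\le(X_s-\tilde X_s)(u,v)\le(2-\zeta_u-\zeta_v)X_s(u,v)$. The row-sum constraint and the bound $|B(u,v)|\le2/\delta$ give

$$f_s(X_s)-f_s(\tilde X_s)\le\frac{16s}{\delta}\sum_u(1-\zeta_u)X_s(u,u).$$

Since $s\le s_0/2$ and $2^\gamma\ge80/\delta$, the left side of (5) is at most $0.1\,s_0^{\gamma+1}\sum_u(1-\zeta_u)c_u$.

A large cluster contributes at most $\sum_{s<s_0}T_{a,s}$ to the last sum. For $u$ in any other cluster,

$$(1-\zeta_u)c_u=(c_u+d_u-1)_+\le\sum_{s\ge s_0:\ a\text{ fits}}\Big|\frac{T_{a,s}}{n_a}-X_s(u,u)\Big| .$$

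By (3), these nodes contribute at most $2\sum_{s\ge s_0}\theta_s$ in total. This proves (5).

### B.4 Comparing the two solutions

At the scales $s\ge s_0$, the new solution has value

$$\sum_{a\text{ large}}n_av_a+\sum_{a\text{ not large}}\ \sum_{s\ge s_0:\ a\text{ fits}}s^\gamma(\beta_a-s)T_{a,s}.$$

Bound the value of $(X_s)$ at these scales by Lemma 5, and then use (4) and (5). The value of $(\tilde X_s)$ exceeds that of $(X_s)$ by at least

$$\sum_{a\text{ large}}\big(v_a-0.4h_a^{\gamma+1}\big)g_a+\sum_{s\ge s_0}\big(0.2s^{\gamma+1}\theta_s+0.9s^\gamma\omega_s\big).$$

If $(X_s)$ is within $\eta$ of the optimum, it follows that

$$\sum_{a\text{ large}}g_a+\sum_{s\ge s_0}(\theta_s+\omega_s)\le5\eta .$$

Let $u\in V_a$ with $a$ large. If $v\notin V_a$, then $0\le\hat K(u,v)\le\sum_{s\ge s_0}\omega_s+g_a\le5\eta$. Inside $V_a$, every entry of $\hat K$ is at most $1$, and

$$\sum_{u,v\in V_a}\big(1-\hat K(u,v)\big)\le n_a\Big(g_a+\sum_{s:\ a\text{ fits}}\Delta_{a,s}\Big)\le5n\eta .$$

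This proves Theorem 1. ∎

## C Proof of Theorem 2

We first prove a bound that depends on a freely chosen schedule of sizes. The schedule is chosen in Section C.4.

**Proposition 6.** *Let $\max\{n\pi_a,n\pi_b\}\le y\le x_0\le x_1\le\dots\le x_{\lfloor\log_2D\rfloor}$, with $\bar N(x_0)>0$. Put $x(0)=y$, and $x(i)=x_{\lfloor\log_2i\rfloor}$ for $i\ge1$. Then*

$$\operatorname{Adv}_D(a,b)\le\lambda+\sum_{t=1}^D\ \prod_{i=0}^{t-1}\frac{300\,e^{13\lambda\sqrt D}\,\lambda\,x(i)}{\sqrt{\bar N(x(t))}} .$$

*The first term may be dropped for polynomials that do not use $A(1,2)$.*

### C.1 Changing one label

Let $f$ be multilinear of degree at most $D$, with $\operatorname{Var}_{ab}f=1$. For a labeling $\sigma$ of $V$, let $M(\sigma)=\mathbb E[A\mid\sigma]$, and put

$$g_\alpha(\sigma)=\nu^{|\alpha|/2}\,(\partial^\alpha f)(M(\sigma)).$$

Then $g_\emptyset(\sigma)=\mathbb E[f\mid\sigma]$, and $g_\alpha=0$ when $|\alpha|>D$.

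Taylor's formula gives

$$f(A)=\sum_\alpha(\partial^\alpha f)(M(\sigma))\prod_{e\in\alpha}\big(A_e-M_e(\sigma)\big).$$

Given $\sigma$, the products are orthogonal, and each factor has variance at least $\nu$. Writing $\|g\|^2=\mathbb E_{ab}\,g(\sigma)^2$, we obtain

$$\sum_{\alpha\ne\emptyset}\|g_\alpha\|^2\le\mathbb E_{ab}\operatorname{Var}(f\mid\sigma)\le1 . \tag{6}$$

Suppose $\sigma'$ is obtained from $\sigma$ by changing the label of $v$ from $c$ to $c'$. Taylor's formula at $M(\sigma')$ gives the exact identity

$$g_\alpha(\sigma)=\sum_{\substack{S\subseteq V\setminus\{v\}\\ vS\cap\alpha=\emptyset}}\lambda^{|S|}\prod_{u\in S}\big(\mathbf 1[\sigma_u=c]-\mathbf 1[\sigma_u=c']\big)\;g_{\alpha\cup vS}(\sigma'). \tag{7}$$

A *state* consists of a set $U\subseteq V\setminus\{1,2\}$ of *exposed* nodes, a graph $\alpha$ on $U\cup\{1,2\}$, and a labeling $\xi$ of $U\cup\{1,2\}$. Its *value* $G_\alpha(\xi)$ is the mean of $g_\alpha$ when the remaining labels are drawn independently from $\pi$.

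Let $v\in U\cup\{2\}$, and average (7) over those remaining labels. Split $S$ into $F\subseteq U\cup\{1,2\}$ and a set $T$ of new nodes. This expresses the value of the state as a linear combination of values of new states, each of which arises as follows:

- the label of $v$ becomes $c'$;
- the nodes of $T$ become exposed, each with label $c$ or $c'$;
- the edges $vF$ and $vT$ are added to $\alpha$.

The coefficient of such a state is at most $\lambda^{|F|+|T|}\prod_{u\in T}\pi_{\xi_u}$ in absolute value. The identity holds for every $c'$, so we may also average it over any distribution of $c'$. We call this operation *redrawing* $v$.

### C.2 Repeated redrawing

Let $\mu_r$ be $\pi$ conditioned on $\{c:n\pi_c\le x_r\}$. Start from the state with $U=\alpha=\emptyset$ and labels $(a,a)$. Its value is $\mathbb E_{aa}f$. In the *initial step*, redraw node $2$ with $c'=b$. Then expand each resulting state by the following rules.

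1. If $|\alpha|>D$, discard the state. Its value is zero.
2. If $U=\emptyset$, stop.
3. Otherwise call $r=\lfloor\log_2|U|\rfloor$ the current *stage*. If every node of $U$ has been redrawn during stage $r$, stop. If not, take the smallest node of $U$ that has not, and redraw it with $c'\sim\mu_r$.

The stage of a step is determined by $U$ just before the step. Stages never decrease, and a node is redrawn at most once in each stage. Also $|U|\le|\alpha|$. Hence the expansion is finite.

The terminal states with $U=\emptyset$ contribute $\mathbb E_{ab}f+\lambda\,\mathbb E_{ab}\,g_{\{\{1,2\}\}}$. By (6), the second term is at most $\lambda$ in absolute value. It is zero if $f$ does not use $A(1,2)$.

Now fix $1\le t\le D$ and put $r=\lfloor\log_2t\rfloor$. A *history* is a sequence of pairs $(T,F)$ that leads to a terminal state with $|U|=t$. It does not record labels. The sets $T$ alone determine which node is redrawn at each step.

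Fix a history with final graph $\alpha$. At a step of stage $j$, every label in use has expected cluster size at most $x_j$. At the initial step the bound is $y$. Order the nodes of $U$ by time of exposure. The $i$-th node is exposed at a step that begins with $|U|\le i-1$. It therefore has at most two possible first labels, each contributing a factor of at most $x(i-1)/n$.

The last redraw of every node of $U$ uses $\mu_r$. The probabilities of all earlier redraws sum to one. Hence, for each final labeling $\xi$, the total coefficient of $G_\alpha(\xi)$ in this history is at most

$$\lambda^{|\alpha|}\prod_{i=0}^{t-1}\frac{2x(i)}n\ \prod_{u\in U}\mu_r(\xi_u)$$

in absolute value.

We have $\mu_r\le n\pi/\bar N(x_r)$ pointwise. Cauchy–Schwarz and Jensen's inequality therefore give

$$\sum_\xi|G_\alpha(\xi)|\prod_{u\in U}\mu_r(\xi_u)\le\Big(\frac n{\bar N(x_r)}\Big)^{t/2}\|g_\alpha\| .$$

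Let $m(\alpha)$ be the number of histories with final graph $\alpha$. By (6) and Cauchy–Schwarz, the terminal states with $|U|=t$ contribute at most

$$\prod_{i=0}^{t-1}\frac{2x(i)}{\sqrt{n\bar N(x_r)}}\ \Big(\sum_\alpha m(\alpha)^2\lambda^{2|\alpha|}\Big)^{1/2} \tag{8}$$

in absolute value.

### C.3 Counting histories

The *skeleton* of a history is its sequence of sets $T$. The edges $vT$ form a tree on $U\cup\{2\}$, rooted at $2$. By Cayley's formula, the number of possible trees is at most $\binom nt(t+1)^{t-1}\le(en)^t$.

**Skeletons per tree.** A parent is redrawn at most once in each stage. So a skeleton is determined by its tree together with the stage, or the initial step, at which each node was exposed.

To specify this information, first choose which stages occur. There are at most $2^t$ choices. For each stage $j$ that occurs, let $U_j$ be the exposed set before its first step. These sets are nested, and $|U_j|<2^{j+1}$. Choosing them from largest to smallest gives at most $2^t\prod_{j\le r}2^{2^{j+1}}\le2^{5t}$ possibilities. Each tree therefore has at most $64^t$ skeletons.

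**The other edges.** Fix a skeleton. For a pair $e$, let $k_e$ be the number of steps at which $e$ could be added as part of some $vF$.

The initial step can add only $\{1,2\}$ in this way. In stage $j$ a pair has at most two opportunities. All pairs with an opportunity in that stage lie in one set of at most $2^{j+1}+1\le3\cdot2^j$ nodes. The triangle inequality in $\ell_2$ gives

$$\Big(\sum_ek_e^2\Big)^{1/2}\le1+\sum_{j\le r}3\sqrt2\cdot2^j\le9t .$$

At most $\prod_{e\in E}k_e$ histories have this skeleton and a given set $E$ of non-tree edges. With $w=162\lambda^2t^2$, we have

$$\sum_{|E|\le D}\ \prod_{e\in E}2\lambda^2k_e^2\le\sum_{j\le D}\frac{w^j}{j!}\le\sum_{j\ge0}\frac{(wD)^j}{(j!)^2}\le e^{2\sqrt{wD}}\le e^{26\lambda t\sqrt D}.$$

**Combining the counts.** A graph $\alpha$ contains at most $2^{|\alpha|}$ trees, so it arises from at most $2^{|\alpha|}64^t$ skeletons. Apply Cauchy–Schwarz over these skeletons, and use $|\alpha|=t+|E|$:

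$$\sum_\alpha m(\alpha)^2\lambda^{2|\alpha|}\le64^t(2\lambda^2)^t\sum_{\rm skeletons}\ \sum_{|E|\le D}\ \prod_{e\in E}2\lambda^2k_e^2\le\Big(8192\,e\,n\lambda^2e^{26\lambda\sqrt D}\Big)^t .$$

Since $\sqrt{8192e}<150$, substituting into (8) and summing over $t$ proves Proposition 6. ∎

### C.4 Choosing the schedule

We have $z_1\le n=z_0$, and $\bar N$ is nondecreasing. Hence $(z_j)$ is nonincreasing. Put $u_j=\log_2z_j$ for $j\le R$, and $y'=z_R/2\ge y\ge1$.

We choose $x_0,x_1,\dots$ by scanning the $z_j$ from small to large. Start with $j=R-1$ and $m=\log_2y'$. Repeat the following until $\lfloor\log_2D\rfloor+1$ values have been chosen.

- If $(m+u_j)/2\le u_{j+1}$, *accept*: let the next $x_r$ be $z_j$, and replace $m$ by $(m+u_j)/2$.
- Otherwise *reject*, leaving $m$ unchanged.
- In either case, decrease $j$ by one.

**The scan finishes.** Consider $\varphi=u_{j+1}-m$, which starts at $1$. A rejection means $u_j-m>2(u_{j+1}-m)$, so it at least doubles $\varphi$. An acceptance replaces $\varphi$ by $(u_j-m)/2\ge\varphi/2$.

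Thus $\varphi$ stays positive and $m$ never decreases. In particular $m\ge0$, so $\varphi\le\log_2n$. If $j$ reached $-1$ after at most $\log_2D$ acceptances, we would have

$$2^{R-2\log_2D}\le\varphi\le\log_2n .$$

This contradicts the choice of $R$.

**The resulting bound.** The sequence $y',x(1),x(2),\dots$ is nondecreasing. Just after $x_r=z_j$ is accepted, $2^m$ is the geometric mean of its first $2^{r+1}$ terms. By the acceptance rule,

$$2^m\le z_{j+1}=\frac{\sqrt{\bar N(x_r)}}{\Theta\lambda}.$$

In particular $\bar N(x_r)>0$. For $2^r\le t<2^{r+1}$, the geometric mean of the first $t$ terms is no larger than $2^m$. Since $300e^{13\lambda\sqrt D}=\Theta/2$, the $t$-th summand in Proposition 6 is at most $2^{-t}y/y'$. These summands total at most $y/y'=2y/z_R$, which proves Theorem 2. ∎

## D Proof of Corollary 3

**Part 1.** Let $\ell=n\pi_a/2$. By Lemma 8 and a union bound over $O(n)$ events, the following hold with probability $1-O(n^{-2})$.

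- Every label $c$ with $\pi_c\ge\pi_a$ has $n_c\ge n\pi_c/2$.
- For every $x\ge\ell$, at most $2\bar N(2x)$ nodes carry a label with $n\pi_c\le2x$.

All the expected counts involved are at least $C'\log n$, and fixing the labels of two nodes changes each count by at most two.

On this event $n_a\ge\ell$, and

$$N(x)\le2\bar N(2x)\le\frac{8\delta^2x^2}{\Lambda_a}\qquad\text{for all }x\ge\ell .$$

Since $\tau\le\delta^{-2}$, Theorem 1(a) applies once $C'\ge8C$.

**Part 2.** Here $\Theta\le\Theta_0:=600e^{39}$. Let $x$ attain the minimum defining $\Lambda_a$, and put $z=\sqrt{\bar N(x)}/(\Theta\lambda)$. If $C'$ is large enough, then

$$n\ge z\ge\frac{x}{3\Theta_0\sqrt{\Lambda_a}}\ge2x .$$

If $z_j\ge z$, then $z_j\ge x$, and so $z_{j+1}\ge z$. Hence $z_j\ge z$ for all $j$. Theorem 2 applies with $y=n\pi_a\le x$ and gives $\operatorname{Adv}_D(a,b)\le3\delta+6\Theta_0\sqrt{\Lambda_a}$. ∎

## E Proof of Theorem 4

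Write $n\pi_j=mj$. Since $\delta\ge n^{-1/4}$, we have $k=\Omega(n^{1/4})$. For large $n$, the sum of the labels lies between $k^2/4$ and $k^2$. Therefore

$$8C\le\delta^2m\le64C .$$

**Part 1.** By Lemma 8, with probability $1-O(n^{-2})$ every cluster satisfies $mj/2\le n_j\le2mj$. On this event, for every $x>0$,

$$N(x)\le\sum_{j\le2x/m}2mj\le\frac{8x^2}m\le\frac{\delta^2x^2}C\le\frac{x^2}{C\tau}.$$

Every cluster has size at least $\ell=m\sqrt k/2$, and $\ell\ge C\tau\log n$ for large $n$. Theorem 1(b) gives $\hat K=K^*$.

**Part 2.** For large $n$, summing the arithmetic progression gives

$$\bar N(x)\ge\frac{x^2}{4m}\qquad\text{for }mk^{5/6}\le x\le mk . \tag{9}$$

Let $R$ be the least integer with $2^R>D^2\log_2n$, and put $\Gamma=2\Theta\lambda\sqrt m\ge1$. Then $R=O(\log(D\log n))$ and $\log\Gamma=O(1+\delta\sqrt D)$. If $c$ is small enough, the hypothesis on $D$ gives $\Gamma^R\le k^{1/6}$.

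We have $z_0=n\ge mk$. By (9) and the monotonicity of $\bar N$, induction gives $z_j\ge mk/\Gamma^j$ for all $j\le R$. In particular $z_R\ge mk^{5/6}$.

For $a,b\le k^{2/3}$ we have $y\le mk^{2/3}\le z_R/2$. Theorem 2 now yields, for large $n$,

$$\operatorname{Adv}_D(a,b)\le3\delta+2k^{-1/6}\le3\delta+n^{-1/25}. \qquad∎$$

## F Technical Lemmas

**Lemma 7** (a consequence of [2, Corollary 3.12 and Remark 3.13]). *Let $W$ be a symmetric matrix of order at most $n$, with independent centered entries on and above the diagonal. Suppose the entries are bounded by $L$ in absolute value, and the variances in each row sum to at most $\sigma^2$. Then, for an absolute constant $C_0$,*

$$\|W\|\le C_0\big(\sigma+L\sqrt{\log n}\big)$$

*with probability at least $1-n^{-6}$.*

**Lemma 8** (Bernstein's inequality; see [3]). *Let $Y_1,\dots,Y_N$ be independent centered random variables, bounded by $L$ in absolute value, whose variances sum to at most $\sigma^2$. Then for every $t>0$,*

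$$\Pr\Big[\Big|\sum_iY_i\Big|>t\Big]\le2\exp\Big(-\frac{t^2/2}{\sigma^2+Lt/3}\Big).$$
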